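# Limits of variance estimation under nearest neighbor ratio imputation with a non-negligible sampling fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Business surveys often impute the missing breakdown of a known total from the respondent closest in size. Gao, Thompson, Yang and Kim (2022) gave a variance estimator for this method that allows a non-negligible sampling fraction, under an added Lipschitz condition on the residual variance. We determine how far this condition can be relaxed when inference must be uniformly valid.

We assume simple random sampling with limiting fraction $f>0$, bounded sizes with a positive Lipschitz density, a Lipschitz ratio function, and outcomes missing at random with response probability at least $\epsilon$. The Lipschitz constant $L_n$ of the residual variance may grow with the sample size $n$. The existing estimator, with a nonparametric ratio fit, is uniformly consistent exactly when $L_n=o(n)$. A uniformly consistent estimator exists exactly when $L_n\le n^{1+o(1)}$.

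Beyond that point, any interval that is uniformly valid over nondegenerate laws must, in the worst case, be longer than the known-variance interval. For $L_n=n^\gamma$ with $\gamma>1$, the optimal asymptotic length factor is

$$
\coth\left\{\operatorname{artanh}\sqrt{\frac{(1-f)\epsilon}{(1-f)\epsilon+f(1-\epsilon)}}+\left(\left\lceil\frac1{\gamma-1}\right\rceil-1\right)\operatorname{artanh}\sqrt\epsilon\right\}.
$$

The lower bound applies to intervals with any center. A new variance estimator attains the factor whenever it is finite.

*Keywords:* Finite population correction, Honest confidence interval, Hot deck imputation, Minimax lower bound.

## 1 Introduction

Many business surveys ask each firm for a total, such as operating expenses, and for its breakdown into detail items. The total is usually available, but the breakdown is often missing. Nearest neighbor ratio imputation (NNRI) divides a nonrespondent's total in the proportions reported by the respondent closest in size. The same surveys sample large firms at high rates and take the largest with certainty, so standard errors need a finite population correction.

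Under nonresponse, this correction has a troublesome term. The error in an estimated population total includes the nonrespondents' own residuals, so its variance depends on their dispersion. The imputation model describes only their mean. Missingness at random identifies the dispersion, but does not guarantee that a sample of a given size can estimate it.

Variance estimation after nearest neighbor imputation has been studied by Chen and Shao (2001), Shao (2009) and Yang and Kim (2019). Building on Shao and Steel (1999), Gao et al. (2022) treated NNRI with a non-negligible sampling fraction. To use the respondents' residuals directly, they added a Lipschitz condition on the residual variance. They left open the sensitivity of their estimator to more complex response mechanisms. The same Lipschitz condition appears in Abadie and Imbens (2006) and in the recent analysis of mass imputation by Liu, Li and Wu (2026). Dagdoug and Haziza (2026) obtain consistent variance estimators for doubly robust imputation at a fixed superpopulation law. We know of no lower bound for this variance estimation problem.

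In this paper, we keep the other assumptions of Gao et al. (2022), under simple random sampling, and let the Lipschitz constant $L_n$ of the residual variance grow. The NNRI estimator remains uniformly asymptotically normal over nondegenerate laws, whatever $L_n$ is. If the sampling fraction is negligible, its variance also remains uniformly estimable. Otherwise there are three thresholds.

1. The direct-residual estimator of Gao et al., with a nonparametric ratio fit, is uniformly consistent if and only if $L_n=o(n)$. We find its exact worst-case coverage when this fails (Theorem 1).
2. Some estimator is uniformly consistent if and only if $L_n\le n^{1+o(1)}$. For every other sequence $L_n$, we find the exact minimax length factor of a confidence interval (Theorems 2 and 3).
3. A uniformly conservative estimator can be consistent at every fixed law if and only if $L_n=o(n^2)$ (Theorem 4).

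These results concern uniform validity, so they do not contradict results proved at a fixed law.

Several ideas come from earlier work. Robins and Ritov (1997) hid dependence between response and outcome in a fine partition, to show that a mean cannot be estimated uniformly without smoothness. Zeng et al. (2024) obtained quantitative bounds for discrete covariates by moment matching. These are the closest lower bounds, but in both the point estimation problem is itself hard. Here it is easy, and only the standard error is in doubt. That resembles the unidentified variance in a randomized experiment (Aronow, Green and Lee, 2014), although our variance is identified.

The link between the number of estimable moments and the sample size exponent appears in Raskhodnikova et al. (2009) and Kong and Valiant (2018). Wu and Yang (2019) use Chebyshev polynomials to estimate support size, and Aronow and Lopatto (2026) match local moments to bound the error in estimating a constant regression variance. Our moment estimators are U-statistics of the kind used by Robins et al. (2008).

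Section 2 gives the model and the criteria. Section 3 studies the existing variance estimator and constructs a new one. Section 4 presents the lower bounds, and Section 5 applies the results to stratified designs. Section 6 concludes. Proofs are in the Supporting Information.

## 2 Basic Setup

### 2.1 Notation and assumptions

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,N$, be independent draws from a law $P$. Here $x_i$ is the unit's size, $y_i\in[0,x_i]$ is a detail item or a subtotal, and $\delta_i$ is the response indicator. The target is $T=\sum_{i\le N}y_i$.

A simple random sample is drawn without replacement, independently of these values. We label its units $1,\dots,n$, put $I_i=1(i\le n)$, and observe $(x_i,\delta_i,\delta_iy_i)$ for $i\le n$. Assume that $f_n=n/N\to f\in[0,1]$. Write

$$
m(x)=E(y\mid x)=xR(x),\qquad e=y-m(x),\qquad \sigma^2(x)=E(e^2\mid x).
$$

Fix $\epsilon\in(0,1)$, $a>0$, $C_0\ge1$ and a sequence $L_n\in[1,\infty]$. Procedures may use these quantities and $f$.

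**Assumption 1 (Missing at random and positivity).** $P(\delta=1\mid x,y)=\pi(x)\in[\epsilon,1]$.

**Assumption 2 (Sizes and ratios).** The size has support $\mathbb X=[a,a+1]$ and a density $g$ with $1/C_0\le g\le C_0$. Both $g$ and $R$ are $C_0$-Lipschitz.

**Assumption 3 (Residual variance).** The function $\sigma^2$ is $L_n$-Lipschitz.

Assumptions 1 and 2 are the model assumptions of Gao et al. (2022), with their constants fixed. The unit length of $\mathbb X$ is only a choice of scale. Assumption 3 is their additional condition, and $L_n=\infty$ removes it. As in their paper, no smoothness is required of $\pi$.

Let $\mathcal P_n$ be the class of laws satisfying Assumptions 1–3. All results refer to this class. We write $o_u(1)$ for a variable that tends to zero in probability uniformly over $\mathcal P_n$.

### 2.2 Nearest neighbor ratio imputation estimator

For a sampled nonrespondent $j$, let $j(1)$ be the sampled respondent nearest in size. Put $\kappa_i=\sum_{j:j(1)=i}x_j/x_i$, which is zero unless $i$ is a donor. The NNRI estimator is

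$$
\widehat T=\frac Nn\sum_{i\le n}\delta_i(1+\kappa_i)y_i .
$$

Before passing to the limit, the variance that Gao et al. obtain for $Z_n=n^{1/2}N^{-1}(\widehat T-T)$ is

$$
V_n=(1-f_n)\operatorname{var}\{m(x)\}+\frac1nE\sum_{i\le N}\{I_i\delta_i(1+\kappa_i)-f_n\}^2\sigma^2(x_i).
$$

Expanding the square gives $V_n=A_n+H_n$, where

$$
\begin{aligned}
A_n&=(1-f_n)\operatorname{var}\{m(x)\}+EU_n,\qquad U_n=\frac1n\sum_{i\le n}\kappa_i(\kappa_i+2-2f_n)\sigma^2(x_i),\\
H_n&=(1-f_n)E(\pi\sigma^2)+f_nE\{(1-\pi)\sigma^2\}.
\end{aligned}\tag{1}
$$

Both parts are nonnegative. The last term of $H_n$ is the contribution of the nonrespondents' residuals.

Let $\mathcal P_n(v)=\{P\in\mathcal P_n:V_n\ge v\}$, and let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *For any $L_n$, including $L_n=\infty$, and any $v>0$,*

$$
\sup_{P\in\mathcal P_n(v)}\sup_u\big|P(Z_n\le uV_n^{1/2})-\Phi(u)\big|\to0 .
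$$

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. The known-variance interval $\widehat T\pm zN(V_n/n)^{1/2}$ is our benchmark. Intervals $\mathcal C_n$ are *honest* if

$$
\liminf_n\inf_{P\in\mathcal P_n(v)}P(T\in\mathcal C_n)\ge1-\alpha\quad\text{for every }v>0.
$$

They have *length factor* $\Lambda$ if, for every $v>0$ and $\Lambda'>\Lambda$,

$$
\sup_{P\in\mathcal P_n(v)}P\{|\mathcal C_n|>2\Lambda'zN(V_n/n)^{1/2}\}\to0 .
$$

An estimator $\widehat V$ is *conservative* if $\widehat V\ge V_n-o_u(1)$, and *uniformly consistent* if $\widehat V=V_n+o_u(1)$. Its Wald interval is the benchmark with $V_n$ replaced by $\max(\widehat V,0)$.

## 3 Variance Estimation

### 3.1 Estimation of $A_n$ and the existing estimator

Divide $\mathbb X$ into $\lceil n^{1/3}\rceil$ equal *bins*. On each bin, let $\widehat g$ be the histogram, $\widehat\pi$ the response rate, and $\widehat R$ the respondents' mean ratio $y_i/x_i$. Truncate these to $[1/C_0,C_0]$, $[\epsilon,1]$ and $[0,1]$, respectively, using any value in the range when undefined. This fit of $R$ ensures that no failure below is due to model misspecification.

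For respondents, put $\widehat e_i=y_i-x_i\widehat R(x_i)$. Let $\widehat V^m$ be $1-f_n$ times the sample variance of the values $x_i\widehat R(x_i)$. Define

$$
\widehat A=\widehat V^m+\frac1n\sum_{i\le n}\delta_i\kappa_i(\kappa_i+2-2f_n)\widehat e_i^2,\qquad
\widehat\mu_1=\frac1n\sum_{i\le n}\delta_i\widehat e_i^2 .
$$

**Lemma 2.** *For any $L_n$, $\widehat A=A_n+o_u(1)$ and $\widehat\mu_1=E(\pi\sigma^2)+o_u(1)$.*

Thus only the last term in (1) is at issue. The direct-residual estimator of Gao et al. is

$$
\widehat V_0=\widehat V^m+\frac1n\sum_{i\le n}\delta_i\{(1+\kappa_i)^2-f_n(1+\kappa_i)\}\widehat e_i^2 .
$$

It estimates that term from the donors' squared residuals. Define

$$
\ell(p)=(1-f)p+f(1-p),\qquad \tau=\frac{(1-f)\epsilon}{\ell(\epsilon)} .
$$

**Theorem 1.** *(i) If $f=0$ or $L_n=o(n)$, then $\widehat V_0$ is uniformly consistent.*

*(ii) Otherwise, its Wald interval satisfies*

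$$
\lim_{v\downarrow0}\liminf_n\inf_{P\in\mathcal P_n(v)}P(T\in\mathcal C_n)=2\Phi(z\sqrt\tau)-1<1-\alpha .
$$

The worst-case ratio of true to estimated variance behind this formula is

$$
\frac1\tau=1+\frac f{1-f}\cdot\frac{1-\epsilon}{\epsilon}.
$$

The excess is the sampling odds times the largest possible nonresponse odds.

### 3.2 Estimation of $H_n$

Suppose that $f>0$. Groups of respondents with almost identical sizes reveal powers of the local response probability. The largest useful group size turns out to be

$$
k=\sup\{j\ge1:L_n^{\,j-1}=o(n^j)\},\tag{2}
$$

where $L_n^0=1$. Thus $k=\infty$ exactly when $L_n\le n^{1+o(1)}$. If $L_n=n^\gamma$ with $\gamma>1$, then $k=\lceil1/(\gamma-1)\rceil$. For finite $k$, put

$$
\vartheta_k=\operatorname{artanh}\sqrt\tau+(k-1)\operatorname{artanh}\sqrt\epsilon,\qquad \Lambda_k=\coth\vartheta_k .\tag{3}
$$

We have $\Lambda_k>1$, and $\Lambda_k=\infty$ only when $f=k=1$.

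**Lemma 3.** *Let $f>0$, and let $k$ be any positive integer.*

*(i) If $\Lambda_k<\infty$, there is a polynomial $q(p)=\sum_{j=1}^kq_jp^j$ with $\ell\le q\le\Lambda_k^2\ell$ on $[\epsilon,1]$.*

*(ii) For every $\Lambda\in[1,\Lambda_k)$, there are finitely supported nonnegative measures $\nu_+,\nu_-$ on $[\epsilon,1]$, of combined mass one, such that*

$$
\int p^j\,d\nu_+=\int p^j\,d\nu_-\quad(1\le j\le k),\qquad \int\ell\,d\nu_+>\Lambda^2\int\ell\,d\nu_- .
$$

*The measure $\nu_+$ has an atom at $\epsilon$, and is concentrated there when $k=1$.*

The polynomial is given explicitly in (S.6). For $k\ge2$, refine the bins into $J$ equal *cells*, where

$$
L_n/J\to0,\qquad J^{k-1}/n^k\to0.\tag{4}
$$

Definition (2) permits this choice. Let $M_i$ count the other sampled respondents in the cell of unit $i$. With $(M)_r$ denoting a falling factorial, define

$$
\omega_{ij}=(M_i)_{j-1}\left\{\frac J{n\widehat g(x_i)}\right\}^{j-1},\qquad
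\widehat\mu_j=\frac1n\sum_{i\le n}\delta_i\widehat e_i^2\omega_{ij},\qquad
\widehat V_k=\widehat A+\sum_{j=1}^kq_j\widehat\mu_j .
$$

For $k=1$, no cells are needed, and $\widehat V_1=\widehat A+\{\ell(\epsilon)/\epsilon\}\widehat\mu_1$.

**Theorem 2.** *Let $f>0$, and let $k$ be given by (2). If $k$ and $\Lambda_k$ are finite, then*

$$
V_n-o_u(1)\le\widehat V_k\le\Lambda_k^2V_n+o_u(1),\tag{5}
$$

*and the Wald interval is honest with length factor $\Lambda_k$. If $k=\infty$, a uniformly consistent variance estimator exists.*

For example, when $L_n=n\log n$, uniform consistency is possible although $\widehat V_0$ does not achieve it.

## 4 Lower Bounds

### 4.1 Length of a confidence interval

Our main result shows that neither a different variance estimator nor a different point estimator can improve the factor in Theorem 2.

**Theorem 3.** *Let $f>0$, and suppose that $k$ in (2) is finite. No honest intervals have length factor smaller than $\Lambda_k$. This holds for intervals with any center, even if they are randomized and use the sizes of all $N$ population units.*

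In particular, in a census with $L_n\ne o(n^2)$, no honest intervals have a finite length factor.

A uniformly consistent variance estimator would give honest intervals with factor one. Theorems 1–3 therefore imply the following.

**Corollary 1.** *A uniformly consistent estimator of $V_n$ exists if and only if $f=0$ or $L_n\le n^{1+o(1)}$.*

### 4.2 The cost at a fixed law

One might hope to inflate the variance only when the data suggest a need for it. This is possible over a wider range of $L_n$, but that range also has a limit.

**Theorem 4.** *Let $f>0$. There is a conservative estimator with $\widehat V-V_n\to0$ in probability at every fixed $P\in\bigcap_n\mathcal P_n$ if and only if $L_n=o(n^2)$. When $2\le k<\infty$, it can also be chosen to satisfy (5).*

The next example shows that the cost can arise in a very ordinary population.

**Example 1.** Let $L_n=\infty$ and $\epsilon=1/4$. Under $P_0$, let $x$ be uniform on $\mathbb X$, let $y/x$ be uniform on $[0,1]$, and let $\delta$ be Bernoulli$(3/4)$, all independently. Put $\sigma_0^2=E(x^2)/12$. Then every conservative estimator satisfies

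$$
\widehat V\ge V_n+\tfrac{34}{81}f\sigma_0^2-o_p(1)\quad\text{under }P_0.
$$

To prove this, divide $\mathbb X$ into $n^3$ equal cells and assign their types independently.

- With probability $1/3$, a cell has $\pi=1/4$ and ratios uniform on $[0,1/18]\cup[17/18,1]$.
- Otherwise, it has $\pi=1$ and ratios uniform on $[1/18,17/18]$.

Every resulting law has $R\equiv1/2$ and lies in $\mathcal P_n$. With probability at least $1-1/n$, no two sampled units share a cell. Given such sizes, the responses have the same distribution as under $P_0$.

However, $E\{(1-\pi)\sigma^2\}$ converges in probability to $(217/81)\sigma_0^2/4$, whereas it equals $\sigma_0^2/4$ under $P_0$. By Lemma 2, the statistic $\widehat V-\widehat A-(1-f_n)\widehat\mu_1$ must be at least $f(217/81)\sigma_0^2/4-o_p(1)$ under the mixture. The same then holds under $P_0$, and a second use of Lemma 2 gives the claim.

## 5 Application to Stratified Designs

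Consider a fixed number of independent strata, each satisfying Assumptions 1–3 with common $\epsilon$ and $L_n$. Suppose that $n_h\asymp n$, $N_h\asymp N$ and $n_h/N_h\to f_h$, and that imputation is done within strata. The variance is then $\sum_h\{nN_h^2/(n_hN^2)\}V_{n,h}$.

If $k<\infty$ and $\max_hf_h>0$, the optimal length factor is (3) at $f=\max_hf_h$. For the upper bound, multiply the characteristic functions in (S.4), add the stratum variance bounds, and note that $\Lambda_k$ increases with $f$. For the lower bound, set $y\equiv0$ outside a stratum with the largest fraction and apply Theorem 3.

Table 1 evaluates the formulas at the four stratum sampling fractions in the simulation of Gao et al. (2022). We take $\epsilon=1/4$, their smallest response probability.

**Table 1.** Asymptotic worst-case coverage of the nominal 95% interval based on $\widehat V_0$, and optimal length factors, for one stratum with $\epsilon=1/4$ and $L_n=n^\gamma$.

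| $f$ | Coverage, $\gamma\ge1$ | Factor, $\gamma\ge2$ | Factor, $3/2\le\gamma<2$ | Factor, $4/3\le\gamma<3/2$ |
|---|---|---|---|---|
| 1/10 | 91.0% | 1.155 | 1.049 | 1.016 |
| 1/4 | 83.4% | 1.414 | 1.121 | 1.039 |
| 1/2 | 67.3% | 2.000 | 1.250 | 1.077 |
| 1 | 0% | $\infty$ | 2.000 | 1.250 |

## 6 Concluding remarks

With a non-negligible sampling fraction, a correct ratio model is enough for the NNRI point estimator but not for a uniformly accurate standard error. The added condition on the residual variance can be relaxed to a Lipschitz constant of order $n^{1+o(1)}$, and no further. Beyond that order, (3) gives the exact cost.

The least favorable laws vary with $n$. They concentrate the residual variance in a rare group of units, and their cells act like a categorical variable with many levels that affects response and dispersion but not the mean. Table 1 therefore describes what the assumptions guarantee. It does not predict typical performance, or explain the undercoverage that Gao et al. observed for highly skewed sizes. Joint confidence regions for several items and multistage designs remain to be studied.

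# Supporting Information

Constants $C$ may change from line to line. They do not depend on $n$, on $P$, or on the parameters $\eta,t,c$ introduced in Section S.4.

## S.1 Proof of Lemmas 1 and 2 and Theorem 1(i)

**Donor weights and distances.** Order the sample by size. Let $G$ be the length of the longest run of nonrespondents, and let $D_i$ count the nonrespondents in the two runs adjacent to unit $i$. Then

$$
\kappa_i\le CD_i\le 2CG,\qquad P(G\ge r)\le n(1-\epsilon)^r.
$$

Hence $E(1+G)^4\le C\log^4n$. Given the sizes, a run starting at a neighbor $i'$ of $i$ has length at least $r$ with probability at most $\{1-\pi(x_{i'})\}(1-\epsilon)^{r-1}$. Summing over the at most two neighbors gives

$$
E(D_i^2\mid x_1,\dots,x_n)\le C\sum_{i'}\{1-\pi(x_{i'})\}.\tag{S.1}
$$

In particular, $V_n\le C$.

Deleting one unit changes at most three summands of $U_n$: its own and those of the adjacent respondents. Replacing a unit therefore changes at most six. The Efron–Stein inequality gives

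$$
\operatorname{var}(U_n)\le Cn^{-1}\log^4n.\tag{S.2}
$$

For $u\le1$, the probability that a given unit has no other respondent within distance $u$ is at most $(1-\epsilon u/C_0)^{n-1}$. Integrating over $u$ yields

$$
E\sum_{j\le n}(1-\delta_j)|x_j-x_{j(1)}|\le C.\tag{S.3}
$$

Here and below we discard the event of no respondents, whose probability is at most $(1-\epsilon)^n$.

**Lemma 1.** We have

$$
Z_n=n^{-1/2}\sum_{i\le N}(I_i-f_n)\{m(x_i)-Em(x)\}
+n^{-1/2}\sum_{i\le N}\{I_i\delta_i(1+\kappa_i)-f_n\}e_i+B_n,
$$

where

$$
B_n=n^{-1/2}\sum_{j\le n}(1-\delta_j)x_j\{R(x_{j(1)})-R(x_j)\}.
$$

By (S.3), $B_n=o_u(1)$. The first sum has independent centered terms bounded by $Cn^{-1/2}$, and variance $(1-f_n)\operatorname{var}\{m(x)\}$.

Given all $(x_i,\delta_i)$, the second sum has independent centered terms bounded by $C(1+G)n^{-1/2}$. Its conditional variance is

$$
U_n+\frac{1-2f_n}n\sum_{i\le n}\delta_i\sigma^2(x_i)+\frac{f_n}N\sum_{i\le N}\sigma^2(x_i)=EU_n+H_n+o_u(1),
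$$

by (S.2) and Chebyshev's inequality.

For independent centered terms bounded by $d$, with total variance $w$, Lindeberg's replacement argument shows that the characteristic function of the sum at $u$ is within $C|u|^3dw$ of $e^{-u^2w/2}$. Apply this conditionally to the second sum and then to the first. We obtain

$$
\sup_{P\in\mathcal P_n}\big|Ee^{\mathrm iuZ_n}-e^{-u^2V_n/2}\big|\to0,\tag{S.4}
$$

locally uniformly in $u$. Lévy's continuity theorem, applied along arbitrary sequences of laws with $V_n\ge v$, proves Lemma 1.

**Lemma 2.** Let $\widetilde\pi=E(\pi\mid\text{bin})$. Each bin has an expected number of respondents of order $n^{2/3}$. Bernstein's inequality, a union bound and Assumption 2 give

$$
\|\widehat g-g\|_\infty+\|\widehat R-R\|_\infty+\|\widehat\pi-\widetilde\pi\|_\infty\le n^{-1/4}
$$

with probability tending uniformly to one. It follows that $\widehat V^m=(1-f_n)\operatorname{var}\{m(x)\}+o_u(1)$.

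In $\widehat A$, $\widehat\mu_1$ and $\widehat V_0$, replacing $\widehat e_i^2$ by $e_i^2$ costs at most $C(1+G)^2n^{-1/4}$ on this event. Replacing $e_i^2$ by $\sigma^2(x_i)$ then adds an error with conditional mean zero and conditional variance at most $C(1+G)^4/n$. Together with (S.2), this proves Lemma 2.

**Theorem 1(i).** The same replacements give

$$
\widehat V_0=A_n+(1-f)E(\pi\sigma^2)+fW_n+o_u(1),\qquad
W_n=\frac1n\sum_{i\le n}\kappa_i\sigma^2(x_i).\tag{S.5}
$$

This settles the case $f=0$. In general,

$$
W_n=\frac1n\sum_{j\le n}(1-\delta_j)x_j\frac{\sigma^2(x_{j(1)})}{x_{j(1)}}.
$$

The function $\sigma^2(x)/x$ is $CL_n$-Lipschitz. If $L_n=o(n)$, then (S.3) gives $W_n=E\{(1-\pi)\sigma^2\}+o_u(1)$, as required. ∎

## S.2 Proof of Lemma 3

We use the classical construction of a Chebyshev polynomial with a linear weight (see Achieser, 1956), and verify what is needed. Put

$$
F(u,w)=(1-\epsilon)^{-k}\big\{\sqrt{\ell(\epsilon)}\,u+\sqrt{\ell(1)}\,w\big\}^2(u+w)^{2k-2}.
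$$

The average $\{F(u,w)+F(u,-w)\}/2$ is a homogeneous polynomial of degree $k$ in $(u^2,w^2)$. Substituting $u^2=1-p$ and $w^2=\epsilon-p$ gives a polynomial $Q(p)$ of degree at most $k$.

On $[\epsilon,1]$, $Q(p)$ is the real part of $F(\sqrt{1-p},\mathrm i\sqrt{p-\epsilon})$. This complex number has modulus

$$
\frac{\ell(\epsilon)(1-p)+\ell(1)(p-\epsilon)}{1-\epsilon}=\ell(p).
$$

Thus $|Q|\le\ell$ on $[\epsilon,1]$. Since $\ell(\epsilon)(1-\tau)=f(1-\epsilon)$, we also have $F(1,\pm\sqrt\epsilon)=fe^{\pm2\vartheta_k}$. Hence $Q(0)=\ell(0)\cosh2\vartheta_k$, and

$$
q=\frac{\ell\cosh2\vartheta_k-Q}{\cosh2\vartheta_k-1}\tag{S.6}
$$

vanishes at zero. It lies between $\ell$ and $\ell\coth^2\vartheta_k$ on $[\epsilon,1]$, which proves (i).

For (ii), first let $f<1$. As $p$ goes from $\epsilon$ to $1$, the argument of the complex number above increases continuously from $0$ to $k\pi$. There are therefore points $\epsilon=p_0<\dots<p_k=1$ with $Q(p_j)=(-1)^j\ell(p_j)$.

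The Lagrange weights $\lambda_j=\prod_{r\ne j}p_r/(p_r-p_j)$ have signs $(-1)^j$. They satisfy $\sum_j\lambda_j\phi(p_j)=\phi(0)$ for every polynomial $\phi$ of degree at most $k$. Give $\nu_+$ mass $|\lambda_j|$ at $p_j$ for even $j$, and do the same for $\nu_-$ with odd $j$.

Taking $\phi(p)=p^r$ matches the moments of orders $1,\dots,k$. Writing $h_\pm=\int\ell\,d\nu_\pm$ and taking $\phi=\ell$ and $\phi=Q$ gives

$$
h_+-h_-=f,\qquad h_++h_-=f\cosh2\vartheta_k.
$$

Thus $h_+/h_-=\Lambda_k^2$. Normalize the combined mass to one.

If $f=1$, use the measures for some $f'<1$ whose factor exceeds $\Lambda$. Such an $f'$ exists by continuity in (3). With $\mu_*$ denoting their common first moment,

$$
(1-f')\mu_*+f'\!\int(1-p)\,d\nu_+>\Lambda^2\Big\{(1-f')\mu_*+f'\!\int(1-p)\,d\nu_-\Big\}.
$$

Since $\Lambda\ge1$, this implies the required inequality for $\ell(p)=1-p$. ∎

## S.3 Proof of Theorem 2

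For $k=1$, (5) follows from Lemmas 2 and 3(i), because $H_n=E\{\ell(\pi)\sigma^2\}+o(1)$ and $A_n\ge0$.

Let $2\le k<\infty$, and put $\bar\pi=E(\pi\mid\text{cell})$. We claim that, for $j\le k$ and for both $\phi=1$ and $\phi=e^2$,

$$
\frac1n\sum_{i\le n}\delta_i\phi_i\omega_{ij}=E(\pi\bar\pi^{j-1}\phi)+o_u(1).\tag{S.7}
$$

First use $g$ in place of $\widehat g$. Given unit $i$, the count $M_i$ is binomial with $n-1$ trials and success probability

$$
\bar\pi(x_i)g(x_i)J^{-1}\{1+O(J^{-1})\}.
$$

Its factorial moments show that the left side of (S.7) has the stated expectation, up to $o(1)$.

That side equals $n^{-j}$ times a sum over ordered $j$-tuples of distinct units. Each term is bounded by $CJ^{j-1}$ and vanishes unless its units share a cell. Disjoint tuples are independent. At most $Cn^{2j-r}$ pairs of tuples share exactly $r\ge1$ units, and all units of such a pair lie in one cell with probability at most $CJ^{-(2j-r-1)}$. The variance is therefore at most

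$$
C\sum_{r=1}^jJ^{r-1}n^{-r}\le C(n^{-1}+J^{k-1}n^{-k})\to0.
$$

The terms are nonnegative and $\|\widehat g/g-1\|_\infty=o_u(1)$, so we may restore $\widehat g$. This proves (S.7).

The case $\phi=1$ also justifies replacing $e_i^2$ by $\widehat e_i^2$. Since $\sigma^2$ varies by at most $L_n/J\to0$ within a cell,

$$
\sum_jq_j\widehat\mu_j=E\{q(\bar\pi)\sigma^2\}+o_u(1),\qquad H_n=E\{\ell(\bar\pi)\sigma^2\}+o(1).
$$

Lemmas 2 and 3(i) now give (5). Lemma 1 gives the statement about intervals.

If $k=\infty$, the argument applies to $\widehat V_j$ for every fixed $j\ge2$. Choose increasing $n_j$ such that, for $n\ge n_j$,

$$
\inf_{P\in\mathcal P_n}P\{V_n-1/j\le\widehat V_j\le\Lambda_j^2V_n+1/j\}\ge1-1/j.
$$

Use $\widehat V_j$ when $n_j\le n<n_{j+1}$. This estimator is uniformly consistent because $\Lambda_j\to1$ and $V_n\le C$. ∎

## S.4 Construction of least favorable populations

Let $f>0$, and take measures $\nu_\pm$ from Lemma 3(ii). Write

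$$
\mu_*=\int p\,d\nu_\pm,\qquad h_\pm=\int\ell\,d\nu_\pm .
$$

Then $\mu_*,h_+>0$. Fix $\eta\in(0,1/4)$ and integers $J\ge n/\eta^2$, unrelated to (4), such that $J=O(L_n)$ along a subsequence. All limits involving this construction are taken along that subsequence, with $\eta$ fixed.

Let $x$ be uniform on $\mathbb X$, and divide $\mathbb X$ into $J$ equal cells. Under the prior with sign $\pm$, the cells receive independent labels $(p,s)$ with the following distribution:

- labels $(p,1)$ have measure $\eta\nu_\pm(dp)$;
- labels $(p,0)$ have measure $\eta\nu_\mp(dp)$;
- the remaining mass $1-\eta$ is added at $(1,0)$.

Both priors have the same values of

$$
\bar p=Ep\in[1-\eta,1),\qquad \bar s=E(ps)/\bar p=\eta\mu_*/\bar p\in(0,2\eta).
$$

Choose a Lipschitz function $\psi:[0,1]\to[0,1-\eta]$ that vanishes at both endpoints and has integral $\bar\psi\ge1-2\eta$. Let $\psi_J$ consist of a copy of $\psi$ compressed onto each cell. On a cell labeled $(p,s)$, set

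$$
\pi(x)=p,\qquad b(x)=\bar s+\psi_J(x)(s-\bar s)\in[\eta\bar s,1].
$$

Averaging over the label gives, at every $x$,

$$
E\{\pi(x)b(x)\}=\bar p\bar s.\tag{S.8}
$$

For fixed $t\in\mathbb R$ and large $n$, put $y=c(1+\xi)$, where

$$
P(\xi=\pm1\mid x)=\tfrac12\{b(x)\pm tn^{-1/2}\},\qquad P(\xi=0\mid x)=1-b(x),
$$

and $\delta$ is independent of $\xi$ given $x$. Then

$$
m(x)=c(1+tn^{-1/2}),\qquad \sigma^2(x)=c^2\{b(x)-t^2/n\}.
$$

Choose $c>0$, independently of $n$ and $t$, so that

$$
2c\le a,\qquad 2c/a^2\le C_0,\qquad c^2J\operatorname{Lip}(\psi)\le L_n.
$$

Every assignment of labels then gives a law in $\mathcal P_n$. Let $\mathbb P_{\pm,t}$ be the joint law of the labels and the population. Under it, $V_n$ is a function of the labels.

**Lemma S.1.** *For some $v>0$, $\mathbb P_{\pm,t}(V_n\ge v)\to1$. Moreover, with probability at least $1-C\sqrt\eta-o(1)$,*

$$
|V_n-c^2\eta h_\pm|\le Cc^2\eta^{3/2},\qquad
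\widehat V_0\le c^2\eta(1-f)\mu_*+Cc^2\eta^{3/2}.
$$

*Proof.* By the law of large numbers over cells, $E(\pi\sigma^2\mid\text{labels})\to c^2\eta\mu_*$ and

$$
H_n\to c^2\{\bar\psi\eta h_\pm+(1-\bar\psi)\bar s\,\ell(\bar p)\}
$$

in probability. The last limit is positive and equals $c^2\{\eta h_\pm+O(\eta^2)\}$. Since $V_n\ge H_n$, the first assertion follows.

Next,

$$
U_n+W_n\le Cc^2n^{-1}\sum_{i\le n}D_i^2b(x_i).
$$

A unit shares its cell with another sampled unit with probability at most $n/J\le\eta^2$. Given sizes for which it does not, its label is independent of its neighbors' labels. In that case, $b(x_i)$ has mean at most $2\eta$, and each $1-\pi(x_{i'})$ has mean at most $\eta$. Thus (S.1) gives

$$
\mathbb E_{\pm,t}(U_n+W_n)\le Cc^2\eta^2.
$$

Because $m$ is constant, $A_n=E(U_n\mid\text{labels})$. By Markov's inequality, $A_n+W_n\le c^2\eta^{3/2}$ with probability at least $1-C\sqrt\eta$. Now use (1) and (S.5). ∎

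## S.5 Proof of Theorem 1(ii)

The ratio $\ell(p)/p$ is nonincreasing, so $(1-f)p\ge\tau\ell(p)$ on $[\epsilon,1]$. By (S.5), $\widehat V_0\ge\tau V_n-o_u(1)$. Lemma 1 then bounds the limiting worst-case coverage below by $2\Phi(z\sqrt\tau)-1$.

For the reverse inequality, use the measures of Lemma 3(ii) with $k=1$. They satisfy $(1-f)\mu_*=\tau h_+$. Since $L_n\ne o(n)$, we may take $J=\lceil n/\eta^2\rceil$ in Section S.4.

For small $\eta$, Lemma S.1 gives $\widehat V_0\le(\tau+C\sqrt\eta)V_n$ with $\mathbb P_{+,0}$-probability at least $1-C\sqrt\eta-o(1)$. By Lemma 1, the coverage averaged over labels is at most

$$
2\Phi\big\{z(\tau+C\sqrt\eta)^{1/2}\big\}-1+C\sqrt\eta+o(1).
$$

The prior mass of $\mathcal P_n(v)$ tends to one for some $v>0$, so the same bound holds for the infimum over that class. Let $\eta\downarrow0$. ∎

## S.6 Proof of Theorem 3

By (2), $L_n\ne o(n^{(k+1)/k})$. We may therefore use Section S.4 with

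$$
J=\lceil\eta^{-2}n^{(k+1)/k}\rceil.
$$

In this section, the data include all $N$ sizes and any independent randomization.

**Lemma S.2.** *The laws of the data under $\mathbb P_{+,t}$ and $\mathbb P_{-,t}$ differ by at most $\eta^2$ in total variation.*

*Proof.* The probability that some cell contains more than $k$ sampled units is at most $n^{k+1}/J^k\le\eta^2$. Condition on sizes for which this does not happen. Responses in different cells are then independent.

Consider an outcome in one cell with $r_1$ respondents and $r_0$ nonrespondents. Let $K_s$ be the probability of the respondents' $y$-values when the second label is $s$. It depends neither on $p$ nor on the sign of the prior. The probabilities of this outcome under the two priors differ by

$$
\eta(K_1-K_0)\int p^{r_1}(1-p)^{r_0}\,d(\nu_+-\nu_-).
$$

If $r_1\ge1$, the integral vanishes, because $r_0+r_1\le k$ and the moments match. If $r_1=0$, then $K_1=K_0=1$. ∎

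The next lemma allows intervals to have any center.

**Lemma S.3.** *There is $\rho>0$, with $\rho^2=\eta h_++O(\eta^2)$, such that the following holds. If statistics $\widetilde T_n$ and constants $r>0$ and $\beta$ satisfy*

$$
\liminf_n\mathbb P_{+,t}\{|\widetilde T_n-T|\le cNn^{-1/2}r\}\ge\beta\quad\text{for every }t,
$$

*then $\beta\le2\Phi(r/\rho)-1$.*

*Proof.* **Step 1: the unobserved part of the total.** The variable $n^{1/2}T/(cN)$ is a statistic plus

$$
Y_n=f_nn^{-1/2}\sum_{i\le N}(1-I_i\delta_i)\xi_i .
$$

Given the data and labels, the summands are independent. Apply the law of large numbers first over units and then over cells. The conditional mean of $Y_n$ converges in probability to $(1-f\bar p)t$. Its conditional variance converges to

$$
\varsigma^2=f(\bar b-f\bar p\bar s),\qquad
\bar b=\bar\psi\eta\,\nu_+([\epsilon,1])+(1-\bar\psi)\bar s .
$$

This limit is positive, because $\bar b-\bar p\bar s$ is the mean of $(1-\pi)b$, which is at least $(1-\bar p)\eta\bar s$.

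The conditional Berry–Esseen theorem therefore gives

$$
\mathbb P_{+,t}\{|\widetilde T_n-T|>cNn^{-1/2}r\}
=\mathbb E_{+,t}\,\mathcal L\{S_n-(1-f\bar p)t\}+o(1).
$$

Here $S_n$ is a statistic and $\mathcal L(d)=P(|d-\varsigma Z|>r)$, with $Z$ standard normal. The loss $\mathcal L$ is bounded, symmetric and nondecreasing in $|d|$.

**Step 2: reduction to independent observations.** Suppose that a sampled unit is the only one in its cell. By (S.8), whatever its size, the pair $(\delta,\delta\xi)$ takes the values $(0,0)$, $(1,0)$ and $(1,\pm1)$ with probabilities

$$
1-\bar p,\qquad \bar p(1-\bar s),\qquad \tfrac12\bar p(\bar s\pm\theta),\qquad\text{where }\theta=tn^{-1/2}.\tag{S.9}
$$

This smooth multinomial model has Fisher information $\bar p/\bar s$ at $\theta=0$.

From $n$ independent observations of (S.9), simulate the survey data as follows. Draw the sizes, and use the given observations for units alone in their cells. For the other cells, draw labels from the plus prior and generate responses with $t=0$. This procedure does not use $t$.

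Given the sizes and those labels, the true and simulated laws are product measures. They differ only for units that share cells. Each differing pair of factors has squared Hellinger distance $O(1/n)$ for fixed $\eta$ and $t$, because $b\ge\eta\bar s$. The expected number of such units is at most $n^2/J=o(n)$. Hence the total variation distance between the true and simulated data tends to zero. Since $\mathcal L$ is bounded, we may treat $S_n$ as a randomized statistic in model (S.9).

**Step 3: the parametric bound.** We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Suppose that an i.i.d. model is differentiable in quadratic mean at zero, with information $\mathcal I>0$. For any statistics $S_n$, any constant $d$, and any nonnegative symmetric loss $\mathcal L$ that is nondecreasing on $[0,\infty)$,

$$
\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}E_{t/\sqrt n}\,\mathcal L(S_n-dt)\ge E\,\mathcal L(d\,\mathcal I^{-1/2}Z).
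$$

Randomized statistics are covered by attaching an independent uniform variable to each observation.

Taking $d=1-f\bar p$ gives $1-\beta\ge P(|\rho Z|>r)$, where

$$
\begin{aligned}
\rho^2&=\varsigma^2+(1-f\bar p)^2\bar s/\bar p\\
&=\eta\{f\nu_+([\epsilon,1])+(1-2f)\mu_*\}+O(\eta^2)\\
&=\eta h_++O(\eta^2).
\end{aligned}
$$

This proves the lemma. ∎

**Completion of the proof.** Suppose that honest intervals have a length factor below $\Lambda_k$. Choose $\Lambda\ge1$ strictly between that factor and $\Lambda_k$, and take measures with $h_+>\Lambda^2h_-$.

By Lemma S.1, under $\mathbb P_{-,t}$ the half-length is at most $cNn^{-1/2}r$ with probability at least $1-C\sqrt\eta-o(1)$, where

$$
r=\Lambda z(\eta h_-+C\eta^{3/2})^{1/2}.
$$

Length is a statistic, so Lemma S.2 gives the same conclusion under $\mathbb P_{+,t}$, with a larger constant in the probability bound.

Honesty and the first assertion of Lemma S.1 give coverage at least $1-\alpha-o(1)$ under $\mathbb P_{+,t}$. Applying Lemma S.3 to the midpoint yields

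$$
1-\alpha-C\sqrt\eta\le2\Phi(r/\rho)-1 .
$$

As $\eta\downarrow0$, we have $r/\rho\to z\Lambda(h_-/h_+)^{1/2}<z$. This contradicts $2\Phi(z)-1=1-\alpha$. ∎

## S.7 Proof of Theorem 4

**Sufficiency.** If $k=\infty$, use Theorem 2. Otherwise $2\le k<\infty$, and we use the cells of Section 3.2. Since the cells refine the bins, (S.7) gives

$$
\widehat\Delta=\frac1n\sum_{i\le n}\delta_i\{\omega_{i2}-\widehat\pi(x_i)\}=\Delta+o_u(1),\qquad
\Delta=E\bar\pi^2-E\widetilde\pi^2=E(\bar\pi-\widetilde\pi)^2 .
$$

Define

$$
\widehat V'=\widehat A+\frac1n\sum_{i\le n}\delta_i\widehat e_i^2\frac{\ell\{\widehat\pi(x_i)\}}{\widehat\pi(x_i)}+\frac{(a+1)^2}{\epsilon}|\widehat\Delta|^{1/2}.
$$

The middle term equals

$$
H_n+fE\{\sigma^2(\pi-\widetilde\pi)/\widetilde\pi\}+o_u(1).
$$

Replacing $\pi$ by $\bar\pi$ in this expectation costs $O(L_n/J)$. By the Cauchy–Schwarz inequality, the resulting expectation has absolute value at most $(a+1)^2\Delta^{1/2}/\epsilon$. Hence

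$$
V_n-o_u(1)\le\widehat V'\le V_n+C\Delta^{1/2}+o_u(1).
$$

At a fixed law, both $\bar\pi$ and $\widetilde\pi$ converge to $\pi$ in $L^2$, because the mesh of each partition tends to zero. Thus $\Delta\to0$. The estimator $\min(\widehat V',\widehat V_k)$ has all the stated properties.

**Necessity.** If $L_n\ne o(n^2)$, use Section S.4 with $k=1$, $t=0$ and $J=\lceil n^2/\eta^2\rceil$. Let $P_0$ be the law with the same $c$, but with $\pi\equiv\bar p$ and $b\equiv\bar s$. It does not depend on $n$ and belongs to every $\mathcal P_n$. By (1) and (S.1),

$$
V_n(P_0)\le c^2\{\eta(1-f)\mu_*+C\eta^2\}+o(1)=c^2(\eta\tau h_++C\eta^2)+o(1).
$$

Two sampled units share a cell with probability at most $\eta^2$. By (S.9), the laws of the data under $P_0$ and $\mathbb P_{+,0}$ are therefore within $\eta^2$ in total variation.

Lemma S.1 forces any conservative estimator to exceed $c^2(\eta h_+-C\eta^{3/2})$ with probability at least $1-C\sqrt\eta-o(1)$ under $\mathbb P_{+,0}$, and hence under $P_0$. Since $\tau<1$, for sufficiently small $\eta$ it is inconsistent at $P_0$. ∎
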